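# Between the intuitionistic order hierarchy and its classical collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classically, every implicational formula is equivalent to one of order at most three. Intuitionistically, no bound on the order is enough. We describe what happens in every intermediate logic $L$. Let $h$ be the supremum of the sizes of the finite segments of the Rieger–Nishimura ladder that validate the implicational theorems of $L$. If $h$ is infinite, the order hierarchy of $L$ is strict. Otherwise the least order sufficient for all implicational formulas is $h$ or $h+1$, and it is $h+1$ when $h$ is odd. We then relate the hierarchy to complexity. If $L$ is axiomatized by finitely many implicational formulas and its hierarchy collapses, then $L$ has countermodels of polynomial size and is co-NP-complete. For logics with implicational axioms the collapse is also equivalent to local tabularity, and recognizing it from a given axiom is NP-complete.

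## §1. Introduction

Every formula of classical propositional calculus (CPC) has a conjunctive normal form, and SAT solvers need no other kind of input. Schubert, Urzyczyn and Zdanowski [12] propose the implicational fragment of intuitionistic logic (IPC) as a language that does for PSPACE what SAT does for NP. The role of CNF is given to formulas of *order* three, where order counts the nesting of implications to the left. They show that order three is enough for questions of provability. They also find a place where the analogy breaks. Up to *equivalence*, order three exhausts the implicational formulas in CPC, while in IPC every order brings new ones [12, §4].

The two logics thus differ in two ways. One is co-NP-complete and has normal forms of bounded order. The other is PSPACE-complete [14] and has none. Between them lies a continuum of logics. Where does the collapse begin, and are the two differences related? In particular, could additional axioms give us normal forms and still leave a language for PSPACE?

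The first question is answered by a single family of Kripke frames. The *ladder* $\Lambda_m$ has points $1,\dots,m$, and the proper successors of $i$ are the points $j\le i-2$. Let $h(L)$ be the supremum of those $m$ for which $\Lambda_m$ validates the implicational theorems of $L$. Let $o(L)$ be the least order sufficient to express all implicational formulas in $L$. We prove that
$$h(L)\le o(L)\le h(L)+1$$
for every intermediate logic $L$, whatever its axioms, and that $o(L)=h(L)+1$ when $h(L)$ is odd. Consequently, for each odd $k\ge3$ there is a weakest logic in which order $k$ suffices, and it has one explicit axiom. For $k=3$ it is CPC. The classical collapse and the intuitionistic strictness are the two extreme cases of this theorem.

The answer to the last question is negative for implicational axioms, unless NP = PSPACE. If finitely many such axioms make the hierarchy collapse, at any level, then unprovability reduces to SAT in polynomial time. In this setting a strict hierarchy is a necessary cost of PSPACE-hardness. Polynomial countermodels were known for the logics of all frames of a given depth, or of a given width [3, Ch. 18]. Our theorem needs neither bound.

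The ladders come from the description of formulas in one variable by Rieger [11] and Nishimura [9]. They are a familiar obstacle to *local tabularity*, the property of having only finitely many non-equivalent formulas in each finite set of variables [2]. In general this property cannot be tested on any fixed number of variables [6]. We show that for logics with implicational axioms the ladders are the only obstacle.

Bounds on nesting have been studied before. Besides [12], Jeřábek [7, Appendix B] gives a lower bound on implication depth in IPC. Shehtman [13] uses bisimulation games to bound formula depth in locally tabular logics. Almeida [1] studies such bounds for the full intuitionistic language, where they do not follow from local tabularity. Our upper bound on order uses a one-sided form of these games. The selection of maximal points and the description of frames by axioms go back to Fine [4] and Zakharyaschev [15]; see also [10] for the fragment without disjunction.

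Section 2 fixes the notation, and Section 3 collects ways of finding ladders in a frame. Section 4 contains the theorem on orders and Section 5 the reduction to SAT. In Section 6 we treat local tabularity and the problem of recognizing the collapse. Section 7 lists some open questions.

## §2. Preliminaries

The standard facts used in this section can be found in [3].

*Formulas and logics.* Formulas are built from variables and $\bot$ by means of $\to,\wedge,\vee$. An *intermediate logic* is a set $L$ with $\mathrm{IPC}\subseteq L\subseteq\mathrm{CPC}$, closed under modus ponens and substitution. A formula is *implicational* if it uses only variables and $\to$. An intermediate logic axiomatized over IPC by implicational formulas is a *subframe logic*.

For a finite set $\Gamma=\{\gamma_1,\dots,\gamma_n\}$ we abbreviate $\gamma_1\to\cdots\to\gamma_n\to p$, associated to the right, as $\Gamma\to p$. Up to the arrangement and repetition of arguments, every implicational formula has this form. The variable $p$ is its *target*. Variables have *order* 0, and for non-empty $\Gamma$ the order of $\Gamma\to p$ is one more than the largest order in $\Gamma$.

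Formulas $\varphi,\psi$ are *$L$-equivalent* if $\varphi\to\psi$ and $\psi\to\varphi$ belong to $L$. We write $o(L)$ for the least $k$ such that every implicational formula is $L$-equivalent to an implicational formula of order at most $k$. If there is no such $k$, then $o(L)=\infty$. The hierarchy of $L$ *collapses* if $o(L)$ is finite.

If all formulas of order $k+1$ are $L$-equivalent to formulas of order at most $k$, then induction on formulas gives $o(L)\le k$. Hence the hierarchy is strict at every level below $o(L)$.

*Kripke semantics.* A *frame* is a finite non-empty poset. A *model* is a frame with a monotone valuation, and forcing is defined as usual. We write $x\Vdash\Gamma$ if $x$ forces all members of $\Gamma$. A formula is *valid* in a frame if it is forced at all points under all valuations.

We say that $x$ *sees* $y$, or that $y$ is a *successor* of $x$, if $y$ is equal to or above $x$. A point sees a set if it sees some member of it. The *cone* of $x$ is the set of its successors. A *subframe* is any non-empty subset with the induced order. A *p-morphism* is a map $f$ that sends the cone of each $x$ onto the cone of $f(x)$.

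Let $\mathcal K(L)$ be the class of frames that validate all implicational members of $L$. We use the following theorem of McKay [8].

**Theorem 1.** *A formula that does not belong to a subframe logic fails in some finite frame validating that logic.*

**Lemma 2.** *Let $L$ be an intermediate logic.*

1. *An implicational formula valid in a frame is valid in all its subframes.*
2. *The class $\mathcal K(L)$ is closed under subframes, p-morphic images and finite disjoint unions. A frame belongs to it if all its cones do.*
3. *Every formula valid in all frames of $\mathcal K(L)$ belongs to $L$. If $L$ is a subframe logic, the converse holds too.*

*Proof.* (1) Extend a valuation on a subframe $G$ to the whole frame, letting $x$ force $p$ when all successors of $x$ in $G$ force $p$. By induction on implicational $\varphi$, a point $x$ forces $\varphi$ if and only if all its successors in $G$ force $\varphi$ in the model on $G$.

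(2) This follows from (1) and the usual preservation properties of validity.

(3) Apply Theorem 1 to the logic axiomatized by the implicational members of $L$. It is contained in $L$, and it equals $L$ if $L$ is a subframe logic. ∎

*Border points.* A point is a *$\varphi$-border* point if it does not force $\varphi$ but all its proper successors do. The $\varphi$-border points form an antichain. Since models are finite, every point that does not force $\varphi$ sees one of them. The next lemma is immediate from this and the monotonicity of forcing.

**Lemma 3.** *We have $x\nVdash\Gamma\to p$ if and only if $x$ sees a $p$-border point that forces $\Gamma$. In particular, a $p$-border point forces $\Gamma\to p$ if and only if it does not force $\Gamma$.*

Thus two formulas with target $p$ that agree at the $p$-border points of a model agree everywhere in it.

## §3. Ladders

The *ladder* $\Lambda_m$ is the frame on $\{1,\dots,m\}$ in which
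$$i\text{ sees }j\quad\text{if and only if}\quad j=i\ \text{ or }\ j\le i-2 .$$
For an intermediate logic $L$ put
$$h(L)=\sup\{m\mid \Lambda_m\in\mathcal K(L)\}.$$
As $\Lambda_m$ is a subframe of $\Lambda_{m+1}$, we have $\Lambda_m\in\mathcal K(L)$ exactly when $m\le h(L)$. The frame $\Lambda_2$ is an antichain, so $h(L)\ge2$.

Our basic way of finding a ladder is to represent each of its points by a set.

**Lemma 4.** *Let $A_1,\dots,A_m$ be subsets of a frame in $\mathcal K(L)$, with $A_m\neq\varnothing$. Assume that:*

* *(i) every point of $A_i$ sees $A_j$, whenever $j\le i-2$;*
* *(ii) no point of $A_i$ sees $A_{i-1}$, for $i>1$;*
* *(iii) no point of $A_1$ sees $A_i$, for $i>1$.*

*Then $h(L)\ge m$.*

*Proof.* We may assume $m\ge3$. If $j<i$, then no point of $A_j$ sees $A_i$. For $j=1$ this is (iii). For $j>1$ such a point would see $A_{j-1}$ by (i), contrary to (ii).

In particular the sets are disjoint, and the map sending $A_i$ to $i$ is a p-morphism from their union into $\Lambda_m$. Its image contains the cone of $m$, which is therefore in $\mathcal K(L)$. The only point outside this cone is $m-1$, and its cone is isomorphic to the subframe $\{m\}\cup\{1,\dots,m-3\}$. So all cones of $\Lambda_m$ are in $\mathcal K(L)$. ∎

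*Axioms.* The conditions of Lemma 4 can be written as formulas, in the manner of the subframe formulas of [4, 15]. Define $\beta_1=p_2\to p_3\to p_1$ and, for $i\ge2$,
$$\beta_i=\beta_{i-1}\to(\beta_1\to p_i)\to\cdots\to(\beta_{i-2}\to p_i)\to p_i .$$

**Lemma 5.** *We have $\beta_m\in L$ if and only if $h(L)<m$.*

*Proof.* In $\Lambda_m$ let $p_i$ fail exactly at the points that see $i$. For $i\le m$, the only $p_i$-border point is then $i$. By induction and Lemma 3, it forces all arguments of $\beta_i$, and $\beta_i$ fails exactly at the points that see $i$. So $\beta_m$ fails in $\Lambda_m$, and $\beta_m\in L$ implies $h(L)<m$.

Conversely, if $\beta_m\notin L$, it fails in a model on a frame in $\mathcal K(L)$. Let $A_i$ be the set of $p_i$-border points that force the arguments of $\beta_i$. A point sees $A_i$ exactly when it does not force $\beta_i$. This gives $A_m\ne\varnothing$ and conditions (i) and (ii) of Lemma 4. A point of $A_1$ forces $p_2$ and $p_3$, so it sees neither $A_2$ nor $A_3$. By (i) it cannot see any later $A_i$ either. Hence $h(L)\ge m$. ∎

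*Trees and paths.* Two other sources of ladders are needed in Sections 5 and 6. Let $T_d$ be the full binary tree of height $d$, with the root at the bottom; $T_0$ is a single point.

**Lemma 6.** *If $T_m\in\mathcal K(L)$, then $h(L)\ge m$.*

*Proof.* Give the root the number $m$, and give the children of a node numbered $i$ the numbers $i-2$ and $i-3$. For $1\le i\le m$, let $A_i$ consist of the nodes numbered $i$. Every integer greater than 1 is a sum of twos and threes, so Lemma 4 applies. ∎

The *incomparability graph* of a poset joins two points when neither sees the other. The following facts are well known, cf. [5].

**Lemma 7.** *The vertices of an induced path with $m$ vertices in the incomparability graph form a copy of $\Lambda_m$. Of any two connected components of this graph, one lies entirely below the other.*

*Proof.* A point comparable with two mutually incomparable points is below both or above both. This gives the second claim.

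On an induced path $v_1,\dots,v_m$, the comparable pairs are the $(v_i,v_j)$ with $j\ge i+2$. By the same observation, the direction of such a pair does not change when we increase $j$ or decrease $i$ by one. So all these pairs have the direction of $(v_1,v_m)$. We obtain $\Lambda_m$, possibly after reversing the numbering. ∎

## §4. The order hierarchy of an intermediate logic

Fix a finite set $V$ of variables. In this section all formulas are implicational and use only variables in $V$. By induction on $k$, there are finitely many formulas of order at most $k$ up to equivalence in IPC. We fix representatives of order at most $k$, and write $\mathrm{Th}_k(x)$ for the set of those forced at $x$. In particular, $\mathrm{Th}_0(x)$ is the set of variables forced at $x$. Put
$$x\preceq_k y\quad\text{if and only if}\quad y\Vdash \mathrm{Th}_k(x).$$

**Lemma 8.** *If $x$ and $y$ are $p$-border points and $x\preceq_{k+1}y$, then $y\preceq_k x$.*

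*Proof.* The formula $\mathrm{Th}_k(y)\to p$ has order at most $k+1$ and fails at $y$. So it fails at $x$, and $x\Vdash\mathrm{Th}_k(y)$ by Lemma 3. ∎

### 4.1. The upper bound

A pair $(a,b)$ of points is *$k$-critical* if both are $p$-border points for the same variable $p$, and $a\preceq_k b$, but $a\not\preceq_{k+1}b$. The main step is to unwind such a pair, obtaining one point of a ladder for each order.

**Lemma 9.** *If a model on a frame in $\mathcal K(L)$ has a $k$-critical pair, then $h(L)\ge k+2$.*

*Proof.* Call the pair $(a_k,b_k)$, and its variable $p_k$. We construct $i$-critical pairs $(a_i,b_i)$ of $p_i$-border points for $i=k-1,\dots,0$, and one further $p_{-1}$-border point $a_{-1}$. The variables $p_i$ need not be distinct. We use the formulas
$$\delta_i=\mathrm{Th}_{i+1}(a_i)\to p_i\qquad(-1\le i\le k).$$
Note that $\delta_i$ has order at most $i+2$.

Suppose $(a_i,b_i)$ is given, where $i\ge0$. Some formula $\Gamma\to p_{i-1}$ of order at most $i+1$ holds at $a_i$ and fails at $b_i$. Choose a $p_{i-1}$-border point $a_{i-1}$ that is seen by $b_i$ and forces $\Gamma$. As $\mathrm{Th}_i(a_{i-1})$ entails $\Gamma$, we have
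$$a_i\Vdash\delta_{i-1}.\tag{1}$$

If $i\ge1$, consider $\mathrm{Th}_{i-1}(a_{i-1})\to p_{i-1}$. It has order at most $i$ and fails at $b_i$, so it fails at $a_i$. Hence $a_i$ sees a $p_{i-1}$-border point $b_{i-1}$ with $a_{i-1}\preceq_{i-1}b_{i-1}$. By (1) we have $a_{i-1}\not\preceq_i b_{i-1}$, so the new pair is $(i-1)$-critical.

For $-1\le i\le k$, let $A_i$ be the set of $p_i$-border points $z$ with $a_i\preceq_{i+1}z$. It contains $a_i$, and a point sees $A_i$ exactly when it does not force $\delta_i$. By Lemma 8,
$$z\preceq_i a_i\preceq_i b_i\qquad\text{for } z\in A_i,\ i\ge0.\tag{2}$$
We check the conditions of Lemma 4, with indices shifted by two.

(i) Let $j\le i-2$. By construction $a_j$ is seen by $a_i$ or by $b_i$, so $\delta_j$ fails at one of them. Its order is at most $i$. By (2) it fails at every point of $A_i$.

(ii) The order of $\delta_{i-1}$ is at most $i+1$. By (1) it holds at every point of $A_i$.

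(iii) For $i\ge0$ we have $a_i\preceq_0b_i\preceq_0a_{i-1}$. If $z\in A_{-1}$ sees $z'\in A_i$, where $i\ge0$, then
$$a_{-1}\preceq_0 z\preceq_0 z'\preceq_0 a_i\preceq_0 a_0\preceq_0 a_{-1}.$$
Thus $a_0$ and $a_{-1}$ force the same variables. So $a_0$ forces $\mathrm{Th}_0(a_{-1})$ and does not force $p_{-1}$, contrary to (1).

There are $k+2$ sets, and Lemma 4 gives the result. ∎

**Proposition 10.** *If $h(L)$ is finite, then $o(L)\le h(L)+1$.*

*Proof.* Write $h=h(L)$. Let $\varphi$ have target $q$, and let $V$ be the set of its variables. We consider only models on frames in $\mathcal K(L)$. Points of two such models can be compared in their disjoint union.

Let $u,v$ be $q$-border points with $u\preceq_{h-1}v$. By Lemma 9, the pair is not $k$-critical for any $k\ge h-1$. So $u\preceq_kv$ for all $k$, and $u\Vdash\varphi$ implies $v\Vdash\varphi$. Define
$$\Delta=\{\mathrm{Th}_{h-1}(u)\to q\mid u\text{ is a $q$-border point of some model, and }u\Vdash\varphi\}.$$
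This set is finite, and $\psi=\Delta\to q$ has order at most $h+1$.

Let $v$ be a $q$-border point. By two applications of Lemma 3, it forces $\psi$ if and only if $u\preceq_{h-1}v$ for some $q$-border point $u$ forcing $\varphi$. We have seen that this implies $v\Vdash\varphi$. Conversely, if $v\Vdash\varphi$, we can take $u=v$.

So $\varphi$ and $\psi$ agree at all $q$-border points, and hence everywhere. They are $L$-equivalent by Lemma 2(3). ∎

### 4.2. The lower bound

Let $m=2s+1$, with $s\ge1$. Assume that $V$ contains distinct variables $e,p_0,\dots,p_s$. Define a model $\mathcal M$ on $\Lambda_m$ by
$$x\Vdash p_j\quad\text{if and only if}\quad x<2j,$$
with all other variables forced everywhere. For $1\le j\le s$, the $p_j$-border points are $2j$ and $2j+1$, and they force the same variables.

**Lemma 11.** *For $1\le j\le s$ the following hold in $\mathcal M$:*

* *(a) $2j+1\preceq_k2j$, whenever $k\le2j-1$;*
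* *(b) $2j\preceq_k2j+1$, whenever $k\le2j-2$.*

*Proof.* We use induction on $k$, the case $k=0$ being clear. To prove $x\preceq_{k+1}y$, it suffices to match every successor $y'$ of $y$ with a successor $x'$ of $x$ that forces the same variables and satisfies $y'\preceq_kx'$. Indeed, if $y'$ forces the arguments but not the target of a formula of order at most $k+1$, then so does $x'$.

(a) Let $k+1\le2j-1$. The proper successors of $2j$ are seen by $2j+1$, and we match them with themselves. We match $2j$ with $2j+1$, using (b).

(b) Let $k+1\le2j-2$, so that $j\ge2$. The points up to $2j-2$ are matched with themselves. The other successors of $2j+1$ are $2j+1$ and $2j-1$. We match them with $2j$ and $2j-2$, respectively, using (a) and the inequality $k\le2j-3$. ∎

**Proposition 12.** *If $m\ge3$ is odd and $h(L)\ge m$, then $o(L)\ge m+1$.*

*Proof.* Let $m=2s+1$ and define
$$\theta_0=p_1\to p_0,\qquad\theta_j=(\theta_{j-1}\to p_j)\to p_j,\qquad\varphi=(e\to\theta_s)\to p_s.$$
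In $\mathcal M$, the formula $\theta_j$ fails exactly at the points that see $2j+1$. This is clear for $j=0$. The induction step follows from Lemma 3, since $2j+1$ sees $2j-1$ and $2j$ does not.

Let $u=m$ and $v=m-1$. Let $\mathcal M'$ be obtained from $\mathcal M$ by making $e$ false at the minimal point $u$. Lemma 3 gives
$$\mathcal M,u\Vdash\varphi,\qquad \mathcal M,v\nVdash\varphi,\qquad\mathcal M',u\nVdash\varphi.$$
All proper successors of $u$ and $v$ force $p_s$, and hence $\varphi$, in both models.

Suppose $\varphi$ is $L$-equivalent to a formula $\Gamma\to r$ of order at most $m$, and include its variables in $V$. The two formulas agree in $\mathcal M$ and in $\mathcal M'$, because $\Lambda_m\in\mathcal K(L)$. It follows that
$$\mathcal M,v\Vdash\Gamma,\qquad\mathcal M,v\nVdash r,\qquad\mathcal M',u\Vdash\Gamma.$$

We claim that $\mathcal M,u\Vdash\Gamma$. Take a member $\Delta\to t$ of $\Gamma$. It holds at the proper successors of $u$, where the two models coincide. Suppose that $u$ itself forces $\Delta$ in $\mathcal M$. Members of $\Delta$ have order at most $m-2$, and $u\preceq_{m-2}v$ by Lemma 11. So $v$ forces $\Delta$ and therefore $t$. Since $u$ and $v$ force the same variables, $u$ forces $t$. This proves the claim.

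But $u$, like $v$, does not force $r$. Hence $\mathcal M,u\nVdash\Gamma\to r$, a contradiction. ∎

We can now put the two bounds together.

**Theorem 13.** *For every intermediate logic $L$,*
$$h(L)\le o(L)\le h(L)+1,$$
*and $o(L)=h(L)+1$ if $h(L)$ is odd or equal to 2. In particular, the hierarchy is strict at all levels if and only if all ladders validate the implicational theorems of $L$. For odd $k\ge3$, we have $o(L)\le k$ if and only if $\beta_k\in L$.*

*Proof.* First, $o(L)\ge3$. The arguments of a formula of order at most two are Horn clauses, so its falsifying Boolean valuations are closed under pointwise conjunction. This is not the case for $((p\to q)\to(r\to q)\to q)\to q$, which is false exactly when $q$ is false and $p\vee r$ is true. Since $L\subseteq\mathrm{CPC}$, this formula has no $L$-equivalent of order at most two.

The remaining lower bounds follow from Proposition 12, applied to the odd $m$ with $3\le m\le h(L)$. The upper bound is Proposition 10. For odd $k\ge3$ these propositions show that $o(L)\le k$ if and only if $h(L)<k$, and Lemma 5 finishes the proof. ∎

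**Example 14.** Order three suffices *only* in classical logic. Indeed, if $h(L)=2$, then $\mathcal K(L)$ cannot contain the two-point chain, for then it would contain all cones of $\Lambda_3$. So it consists of antichains, and Peirce's law is in $L$.

For the Gödel–Dummett logic of chains we have $h=3$. The cones of $\Lambda_3$ are chains, while $\Lambda_4$ refutes the theorem $((p\to q)\to r)\to((q\to p)\to r)\to r$. So this logic needs exactly order four.

**Remark 15.** For even $h(L)$ the lower bound can also be attained. Let $L$ be the logic of the three-point fork. The cones of $\Lambda_4$ are subframes of the fork, and a refutation of $\beta_5$ requires a chain of three points. So $h(L)=4$.

Let $u\preceq_2v$ be $q$-border points of models on the fork. By Lemma 8 they force the same Horn clauses. These clauses determine the closure under intersections of the family consisting of $V$ and the sets $\mathrm{Th}_0(x)$, for successors $x$ of $u$. The members containing $q$ are generated by at most two sets, those of the proper successors. We can recover the generators other than $V$: if there are three such members besides $V$, take the two maximal ones, and otherwise take all.

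Final points forcing all of $V$ affect no implicational formula. Thus $u$ and $v$ force the same formulas. The proof of Proposition 10, restricted to models on the fork, now works with $\mathrm{Th}_2$ and gives $o(L)=4$.

## §5. From bounded order to SAT

We show that a collapsing hierarchy forces small countermodels. In this section the refuted formulas may contain all connectives. We first select a countermodel in which every point is needed as a witness. If it is too large, we find in it a long ladder or a high binary tree.

### 5.1. Selecting witnesses

**Lemma 16.** *Let $\varphi$ have $n$ subformulas and fail in a frame $F$. Then it fails in a subframe $X$ with a least point $w$, for which there are a labelling $\ell$ by at most $n$ labels and a map $\pi:X\setminus\{w\}\to X$ such that:*

1. *points with the same label form an antichain;*
2. *$y$ is a proper successor of $\pi(y)$, and it is the only successor of $\pi(y)$ in $X$ with label $\ell(y)$.*

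*Moreover, $|X|\le(n+1)^n$.*

*Proof.* Take a model on $F$ refuting $\varphi$ and restrict it to the cone of a $\varphi$-border point $w$. For a subformula $\psi$, let $B_\psi$ be the set of $\psi$-border points. Call a subset $X$ of $\bigcup_\psi B_\psi$ *closed* if it contains $w$ and, for each subformula $\psi$, every point of $X$ that does not force $\psi$ sees $X\cap B_\psi$. The whole union is closed. Let $X$ be a minimal closed set.

Restriction to $X$ does not change the forcing of subformulas. This follows by induction, since an $(\alpha\to\beta)$-border point forces $\alpha$ and does not force $\beta$.

For $y\in X\setminus\{w\}$, the set $X\setminus\{y\}$ is not closed. So there are $x\in X\setminus\{y\}$ and $\psi$ such that $y$ is the only point of $X\cap B_\psi$ seen by $x$. Put $\pi(y)=x$ and $\ell(y)=\psi$, and let $\ell(w)=\varphi$. Properties (1) and (2) follow.

Iterating $\pi$ leads from any point to $w$. No label is repeated on this path, by (1), and the sequence of labels determines the point, by (2). This gives the bound on $|X|$. ∎

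### 5.2. Cascades

A *cascade* in a frame is a finite sequence $E_0,E_1,\dots$ of non-empty antichains in which consecutive members satisfy the following conditions.

* (C1) Every point of $E_{j+1}$ sees at least two points of $E_j$.
* (C2) For any distinct $c,c'\in E_{j+1}$ there are $y,y'\in E_j$ and a point $x$ such that $c$ sees $x$, $x$ sees $y$, and $c'$ sees $y'$, while $c'$ does not see $x$ and $x$ does not see $y'$.

If $i<j$, then no point of $E_i$ sees $E_j$, since it would then see two points of the antichain $E_i$. In particular the sets $E_j$ are disjoint.

In (C2) we have $y\ne y'$. Also, $x$ does not see $c'$, as otherwise $c$ would. Likewise $y'$ does not see $x$, as otherwise it would see $y$. So $c,c',x,y',y$ is a walk in the incomparability graph.

Fix $m\ge3$ and define
$$N_0=0,\qquad N_{d+1}=1+m(2N_d+1).$$

**Lemma 17.** *Consider a cascade in a frame with no subframe isomorphic to $\Lambda_m$. If $j\ge N_d$, then every $z\in E_j$ is the root of a subframe isomorphic to $T_d$ and contained in $E_{j-N_d}\cup\dots\cup E_j$.*

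*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $z\in E_j$ with $j\ge N_{d+1}$. Write $N=N_d$ and $j_0=j-N_{d+1}$.

*Case 1.* For some $i$ with $j_0+N\le i\le j$, there are points $a,b\in E_i$, both seen by $z$, with no common successor in $E_{i-N}$.

By (C1), they have no common successor in $E_{i-N}\cup\dots\cup E_i$. In particular $a\ne b$, so $i<j$. The induction hypothesis gives copies of $T_d$ in this union, rooted at $a$ and at $b$. No point of one sees a point of the other, for the latter would be a common successor. Together with $z$ they form $T_{d+1}$.

*Case 2.* There are no such points. We derive a contradiction by finding a ladder.

Put $K=2N+1$ and $G_t=E_{j-1-tK}$ for $0\le t\le m$, so that $G_m=E_{j_0}$. By a *pair* we mean a set of two points. For $t<m$ we have two constructions.

* (A) Given at most four points of $G_t$ seen by $z$, there is a pair in $G_{t+1}$ both of whose members are seen by all of them. Two rounds of taking common successors give one common successor $2N$ levels further. Then apply (C1).
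* (B) Given a pair $S\subseteq G_t$, apply (C2) $K$ times. This gives a pair $S'\subseteq G_{t+1}$ and a set $W\supseteq S\cup S'$ that is connected in the incomparability graph. Every point of $W$ is seen by a point of $S$ and sees a point of $S'$.

For $0\le t<m$ we choose a pair $S_t\subseteq G_t$ and obtain $S'_t$ and $W_t$ from it by (B). Let $S_0$ consist of two successors of $z$, and let $S_1=S'_0$. For $t\ge2$, obtain $S_t$ by applying (A) to $S'_{t-2}\cup S_{t-1}$. All the points chosen are seen by $z$.

By induction on $t$, every point of $S'_s$ sees every point of $S_t$ when $t\ge s+2$. Therefore
$$\text{every point of $W_s$ sees every point of $W_t$, for }t\ge s+2.\tag{3}$$

The union of the sets $W_t$ is connected in the incomparability graph, because $S'_t$ and $S_{t+1}$ lie in one antichain. Define the *rank* of a point of this union as the least $t$ such that the point is in $W_t$. By (3), the ranks of adjacent points differ by at most one.

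Points of $S_0$ have rank 0. Points of $S'_{m-1}$ have rank $m-1$, because they lie in $G_m$ and so cannot see $S'_t$ for $t<m-1$. A shortest path from $S_0$ to $S'_{m-1}$ within the union is thus an induced path with at least $m$ vertices. By Lemma 7 the frame contains $\Lambda_m$, a contradiction. ∎

### 5.3. Small countermodels

**Proposition 18.** *Let $h(L)<m$. A formula with $n$ subformulas that fails in a frame of $\mathcal K(L)$ fails in a subframe with at most $n^{2N_m}$ points.*

*Proof.* Take $X,w,\ell,\pi$ from Lemma 16. We build a cascade in $X$. Let $E_0$ be a largest set of points with the same label, so that $|E_0|\ge|X|/n$.

Suppose the antichain $E_j$ is defined and has at least two points. For $y\in E_j$ consider the sequence $y,\pi(y),\pi^2(y),\dots,w$. Its first member sees one point of $E_j$, and its last member sees all of them. Let $c(y)$ be the first member that sees at least two, and let $x(y)$ be the preceding member. Thus $c(y)=\pi(x(y))$, and $y$ is the only point of $E_j$ seen by $x(y)$. In particular the points $x(y)$ are distinct.

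Choose $Y\subseteq E_j$ with $|Y|\ge|E_j|/n^2$ on which both $\ell(x(y))$ and $\ell(c(y))$ are constant. Put
$$E_{j+1}=\{c(y)\mid y\in Y\}.$$
This is an antichain by Lemma 16(1), and (C1) holds by the choice of $c(y)$.

For distinct $y,y'\in Y$, Lemma 16(2) shows that $c(y')$ does not see $x(y)$. Hence (C2) holds with $x=x(y)$. It also follows that $c(y)\ne c(y')$, so $|E_{j+1}|\ge|E_j|/n^2$.

The frame $X$ is in $\mathcal K(L)$, so it contains no copy of $\Lambda_m$. By Lemma 6 it contains no copy of $T_m$ either. By Lemma 17, the construction cannot reach $E_{N_m}$. So $|E_j|=1$ for some $j<N_m$, and $|X|\le n^{2j+1}\le n^{2N_m}$. ∎

For hardness we use a construction from [12, §5.3], reading $\bot$ there as a variable. It maps a 3-CNF formula $\Psi$, in polynomial time, to an implicational formula $\gamma_\Psi$. If $\Psi$ is unsatisfiable, then $\gamma_\Psi\in\mathrm{IPC}$. Otherwise $\gamma_\Psi\notin\mathrm{CPC}$.

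**Theorem 19.** *Let $L$ be a subframe logic whose order hierarchy collapses. Then every formula outside $L$ fails in a frame of polynomial size that validates $L$. If $L$ is axiomatized by finitely many implicational formulas, then both $L$ and its implicational fragment are co-NP-complete.*

*Proof.* By Theorem 13, $h(L)$ is finite. The first claim follows from Lemma 2 and Proposition 18.

To certify $\varphi\notin L$, guess a small model refuting $\varphi$ and check that its frame validates the axioms. By Lemmas 2(1) and 16, a fixed implicational axiom is valid in a frame if and only if it is valid in all subframes up to a fixed size. So the check takes polynomial time.

Finally, $\gamma_\Psi\in L$ exactly when $\Psi$ is unsatisfiable. ∎

**Remark 20.** The converse fails. Consider the logic of frames whose cones have no three-point antichain. It has a finite implicational axiomatization [3], and Lemma 16(1) gives it countermodels with at most $2n$ points. So it is in co-NP. But all ladders validate it, and its hierarchy is strict.

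## §6. Recognizing the collapse

A logic is *locally tabular* if, for each finite set of variables, it has only finitely many non-equivalent formulas in those variables. Here all connectives are allowed.

**Lemma 21.** *If $h(L)$ is finite, then $L$ is locally tabular.*

*Proof.* Fix a finite set $V$ of variables. Take the disjoint union of all models over $V$ on frames in $\mathcal K(L)$ and identify bisimilar points. This is the usual construction of a universal model [3, Ch. 8]; call the result $U$. Its cones are finite and belong to $\mathcal K(L)$, and distinct points of $U$ are not bisimilar. Formulas that agree on $U$ are $L$-equivalent by Lemma 2(3). It therefore suffices to show that $U$ is finite. Suppose it is not.

The *depth* of a point is the size of the longest chain in its cone. A point is determined by its variables and its proper successors, so there are finitely many points of each depth. Thus every infinite upward closed subset of $U$ has points of every depth.

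Enumerate $U$ as $x_1,x_2,\dots$ and put $U_0=U$. To obtain $U_t$, remove from $U_{t-1}$ all points that see $x_t$, provided that infinitely many points remain. Otherwise put $U_t=U_{t-1}$. The intersection $Z$ of these sets is upward closed. It has points of every depth, since at each depth we intersect a decreasing sequence of finite non-empty sets. By construction, each point of $Z$ is seen by all but finitely many points of $Z$.

Every vertex in the incomparability graph of $Z$ therefore has finite degree. An infinite component would contain arbitrarily long induced paths. Each of them lies in a finite union of cones, which belongs to $\mathcal K(L)$, so Lemma 7 would give $h(L)=\infty$. Hence all components are finite. By Lemma 7 and the finiteness of cones, they form a sequence $C_1,C_2,\dots$, each lying entirely below the preceding one.

A variable that fails somewhere in $Z$ fails at all but finitely many points of $Z$. So, from some component on, all points force the same variables. The maximal points of such a component also have the same proper successors, so there is only one. It is comparable with every point of its component, which must then be a singleton. But two consecutive singleton components forcing the same variables are bisimilar. This is a contradiction. ∎

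**Theorem 22.** *For a subframe logic $L$ the following are equivalent:*

1. *the order hierarchy of $L$ collapses;*
2. *some ladder does not validate $L$;*
3. *$L$ is locally tabular;*
4. *$L$ contains a formula in one variable that is not in IPC.*

*Proof.* By Lemma 2(3), condition (2) says that $h(L)$ is finite. So it is equivalent to (1) by Theorem 13, and it implies (3) by Lemma 21.

By the Rieger–Nishimura theorem [9, 11], IPC has infinitely many non-equivalent formulas in one variable, and each unprovable one fails in some ladder. The first fact gives (3) ⇒ (4), and the second gives (4) ⇒ (2). ∎

Together with Theorem 19, this shows that finitely many implicational axioms bring IPC down to co-NP as soon as they prove one new formula in one variable.

In the last theorem, $\mathrm{IPC}+\alpha$ is the extension of IPC by the axiom scheme $\alpha$. If it is inconsistent, it is trivially locally tabular and its hierarchy collapses.

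**Theorem 23.** *Let $\alpha$ be an implicational formula with $n$ variables. The hierarchy of $\mathrm{IPC}+\alpha$ is either strict at all levels or collapses to order at most $4n-1$. Deciding, given $\alpha$, whether it collapses is NP-complete. The same holds for deciding whether $\mathrm{IPC}+\alpha$ is locally tabular.*

*Proof.* By Theorem 22, collapse and local tabularity are both equivalent to the failure of $\alpha$ in some ladder. This includes the inconsistent case, in which $\alpha$ fails in $\Lambda_1$.

Suppose $\alpha$ fails in a model on a ladder. Let $G$ be the set of $p$-border points, for all variables $p$ of $\alpha$. Antichains in a ladder have at most two points, so $|G|\le2n$. A point forces such a variable exactly when all its successors in $G$ do. By the proof of Lemma 2(1), $\alpha$ fails in $G$.

Shorten every gap greater than 2 between consecutive numbers in $G$ to 2, and shift the least number to 1. This embeds $G$ in $\Lambda_{4n-1}$, so $\alpha$ fails in that ladder. For a consistent logic, Theorem 13 now gives the bound on order. Guessing a refuting valuation on $\Lambda_{4n-1}$ puts the problem in NP.

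For hardness, given $\Psi$, take
$$\alpha=(\gamma_\Psi\to z)\to(\beta_3\to z)\to z,$$
where $\gamma_\Psi$ and $\beta_3$ have disjoint variables and $z$ is fresh. It is a classical tautology, because $\beta_3$ is one by Lemma 5 and Example 14. If $\Psi$ is unsatisfiable, then $\alpha\in\mathrm{IPC}$, so all ladders validate it. If $\Psi$ is satisfiable, take a model on $\Lambda_3$ in which $\beta_3$ fails, $\gamma_\Psi$ fails everywhere, and $z$ holds exactly where $\beta_3$ does. This model refutes $\alpha$. ∎

## §7. Conclusions and further research

The order needed to express all implicational formulas in an intermediate logic is, to within one, the size of the longest ladder validating its implicational theorems. For logics with finitely many implicational axioms, any bound on this order makes unprovability reducible to SAT. Unless NP = PSPACE, no logic of this kind can combine the PSPACE-hardness of IPC with normal forms of bounded order.

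Several questions remain. For even $h(L)>2$ we have not given a condition on frames that decides between the two possible values of $o(L)$. The normal form of Proposition 10 is built from complete theories and may be very large; it would be good to know whether exponential size suffices, as it does for CNF. The exponent in Proposition 18 is $m^{O(m)}$, and we do not know its true growth. Finally, by Remark 20, some logics with a strict hierarchy still reduce to SAT, and our results do not determine which ones.

## References

[1] R. N. Almeida, *Uniform local tabularity in intuitionistic logic*, preprint, 2026.

[2] G. Bezhanishvili and R. Grigolia, *Locally finite varieties of Heyting algebras*, Algebra Universalis, vol. 54 (2005).

[3] A. Chagrov and M. Zakharyaschev, *Modal Logic*, Oxford University Press, 1997.

[4] K. Fine, *Logics containing K4. Part II*, The Journal of Symbolic Logic, vol. 50 (1985).

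[5] T. Gallai, *Transitiv orientierbare Graphen*, Acta Mathematica Academiae Scientiarum Hungaricae, vol. 18 (1967).

[6] T. Hyttinen, M. Martins, T. Moraschini, and D. E. Quadrellaro, *Strictly n-finite varieties of Heyting algebras*, The Journal of Symbolic Logic, published online 2024.

[7] E. Jeřábek, *Proof complexity of intuitionistic implicational formulas*, Annals of Pure and Applied Logic, vol. 168 (2017); arXiv:1512.05667.

[8] C. G. McKay, *The decidability of certain intermediate propositional logics*, The Journal of Symbolic Logic, vol. 33 (1968).

[9] I. Nishimura, *On formulas of one variable in intuitionistic propositional calculus*, The Journal of Symbolic Logic, vol. 25 (1960).

[10] G. R. Renardel de Lavalette, A. Hendriks, and D. H. J. de Jongh, *Intuitionistic implication without disjunction*, Journal of Logic and Computation, vol. 22 (2012).

[11] L. Rieger, *On the lattice theory of Brouwerian propositional logic*, Acta Facultatis Rerum Naturalium Universitatis Carolinae, vol. 189 (1949).

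[12] A. Schubert, P. Urzyczyn, and K. Zdanowski, *Between proof construction and SAT-solving*, arXiv:2405.05670, 2024.

[13] V. B. Shehtman, *Bisimulation games and locally tabular logics*, Russian Mathematical Surveys, vol. 71 (2016).

[14] R. Statman, *Intuitionistic propositional logic is polynomial-space complete*, Theoretical Computer Science, vol. 9 (1979).

[15] M. Zakharyaschev, *Canonical formulas for K4. Part II: Cofinal subframe logics*, The Journal of Symbolic Logic, vol. 61 (1996).
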